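# Undetectable completion of locally stationary fields with application to the synthesis of image texture

Claude

*Autonomous unpublished manuscript*

**Summary.**

This article asks which pixels can be added to a single textured image, of unknown covariance, so that the result has almost the distribution of a genuine complete image. We consider zero-mean Gaussian fields on an $n\times n$ grid with a fixed range of dependence, covariance eigenvalues bounded away from zero and infinity, and a local covariance of Hölder smoothness $\alpha\ge1$. These include locally stationary wavelet fields with finitely many scales observed in white noise.

Divide the grid into tiles of side about $n^{\alpha/(\alpha+1)}$, and let $\rho_T$ be the missing fraction of tile $T$. If the observed pixels must be left unchanged, the minimax total variation error has order $\min\{1,(\sum\rho_T)^{1/2}\}$. If they may be retouched and $\alpha>1$, the minimax error tends to zero exactly when $\sum\rho_T^2\to0$. For $\alpha=1$ the same criterion holds up to a logarithmic factor, and we find the exact thresholds for borders and for randomly missing pixels. In that case a border of width $k$ can be added with vanishing error if and only if $k=o(n^{1/4})$, whereas no method that preserves the observed pixels can add even a border of width one.

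**Keywords:** random field; local autocovariance; texture synthesis; missing observations; sample amplification; Le Cam deficiency

## 1 Introduction

Eckley, Nason and Treloar (2010), henceforth ENT, introduced the locally stationary two-dimensional wavelet (LS2W) model for image texture. It extends the time series model of Nason, von Sachs and Kroisandt (2000), and it can be fitted to a single complete image. ENT left two related matters for future research: using the model to synthesize texture, and treating images with missing observations, for which the non-decimated wavelet transform is poorly suited.

Both lead to one question. Given part of an image, can we manufacture a whole image that no test can tell from a genuine one, even a test that knows the true spectrum? If we can, the synthetic texture is statistically perfect. Moreover, every method designed for complete images can be applied to it without further theory.

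We study this question for arbitrary sets of missing pixels, in Gaussian fields with a fixed range of dependence, a well-conditioned covariance matrix and a local covariance that is at least Lipschitz. The natural method is to fit the model and then simulate the missing pixels. We show that this has the best possible order of error among methods that preserve the observed pixels. However, slightly altering the observed pixels can increase the number of pixels that may be added by a power of the image size. We characterize the sets that can be filled in this way, exactly for smoothness $\alpha>1$ and up to a logarithmic factor for $\alpha=1$.

For independent, identically distributed data this problem is known as sample amplification (Axelrod *et al.*, 2020, 2024). The known constructions use sufficient statistics or shuffle the observations, and neither device is directly available for one dependent, non-stationary image. Our replacement is a cubic flow that preserves a fitted Gaussian law exactly, while moving information about the error of the fit from one place to another.

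Section 2 sets up the problem and Section 3 states the results. Section 4 reviews related work, and Section 5 treats enlargement and missing observations. Proofs are in the appendices.

## 2 Completing a locally stationary field

### 2.1 Motivation

Suppose that the local covariance is estimated from a window of side $b$. The stochastic error has order $1/b$ and the bias has order $(b/n)^\alpha$. These balance when $b\asymp n^{\alpha/(\alpha+1)}$.

Each pixel simulated from the fitted model then carries an error of order $1/b$. An observer who knows the truth can detect this once there are about $b^2$ such pixels, because the errors sit at known locations. Our aim is to spread them thinly over the surrounding pixels.

### 2.2 The class of fields

Let $n$ be a power of two, let $\mathcal R=\{0,\dots,n-1\}^2$, and measure distances in the maximum norm. Fix $\alpha\ge1$, an integer $L\ge1$ and $M\ge2$, and put $m=\lceil\alpha\rceil-1$. A function has *Hölder norm* at most $M$ if its derivatives of order at most $m$ are bounded by $M$, and those of order $m$ are $(\alpha-m)$-Hölder with constant $M$. Thus $\alpha=1$ is the Lipschitz case.

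**Definition 1.** The class $\mathcal C_n$ consists of the covariance matrices $\Sigma$ on $\mathcal R$ such that:

1. all eigenvalues of $\Sigma$ lie in $[M^{-1},M]$;
2. $\Sigma(r,r')=0$ when $|r-r'|>L$;
3. for each lag $\tau$ there is a function $\gamma_\tau$ on $[0,1]^2$, of Hölder norm at most $M$, with $|\Sigma(r,r+\tau)-\gamma_\tau(r/n)|\le Mn^{-\alpha}$ whenever $r,r+\tau\in\mathcal R$.

The image is $X\sim N(0,\Sigma)$, with $\Sigma\in\mathcal C_n$ unknown. Throughout, the positive constants $c,C,n_0$ and those implicit in $\asymp$ depend only on $(\alpha,L,M)$, and $n\ge n_0$.

**Example: LS2W fields.** ENT's model is
$$X_r=\sum_{l}\sum_{j\ge1}\sum_{u}w^l_{j,u}\,\psi^l_{j,u}(r)\,\xi^l_{j,u},$$
where $\psi^l_{j,u}$ is the discrete non-decimated Daubechies wavelet with scale $j$, direction $l\in\{h,v,d\}$ and location $u\in\mathbb Z^2$. Take the $\xi^l_{j,u}$ to be independent standard normal variables.

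Suppose that $(w^l_{j,u})^2=S^l_j(u/n)+O(n^{-\alpha})$ for $j\le J$, where $J$ is fixed and the spectra $S_j^l$ have finite Hölder norm on $\mathbb R^2$. Suppose also that $(w^l_{j,u})^2=4^{-j}\sigma^2$ for $j>J$, and that the numbers $4^j(w^l_{j,u})^2$ are bounded away from zero and infinity. The tight frame identity
$$\sum_{l,j,u}4^{-j}\psi^l_{j,u}(\psi^l_{j,u})^\top=I$$
gives condition 1. It also shows that $\Sigma-\sigma^2I$ involves only the scales $j\le J$, which gives conditions 2 and 3 for suitable $L$ and $M$. In particular, the example covers a $J$-scale field with such spectra, observed in independent white noise.

### 2.3 Completions

Let $\Omega\subset\mathcal R$ be the known set of missing pixels.

**Definition 2.** A *completion* is a Markov kernel from $\mathbb R^{\mathcal R\setminus\Omega}$ to $\mathbb R^{\mathcal R}$. It may depend on $n,\Omega,\alpha,L,M$, but not on $\Sigma$. If it turns $X_{\mathcal R\setminus\Omega}$ into $\widetilde X$, its *error* is
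$$\sup_{\Sigma\in\mathcal C_n}\ \sup_{A}\ |\mathbb P(\widetilde X\in A)-\mathbb P(X\in A)|,$$
where $A$ runs over Borel sets. An *imputation* is a completion that returns the observed pixels unchanged. Let $\delta_n(\Omega)$ and $\delta_n^{\rm imp}(\Omega)$ be the infima of the error over completions and imputations respectively.

The observer in this definition knows $\Sigma$ and $\Omega$, but sees only the final image. The quantity $\delta_n(\Omega)$ is Le Cam's deficiency of the incomplete image with respect to the complete one.

### 2.4 The size of a set of missing pixels

Let $b$ be the power of two with $b\le n^{\alpha/(\alpha+1)}<2b$. The dyadic squares of side $b$ are called *tiles*. For a dyadic square $Q$, write $s(Q)$ for its side and $\mu(Q)=|\Omega\cap Q|$.

**Definition 3.** With $\rho_T=\mu(T)/b^2$, put
$$E_1=\sum_T\rho_T,\qquad E_2=\sum_T\rho_T^2,\qquad E_2^*=b^{-4}\sum_{Q:\,s(Q)\le b}\{s(Q)/b\}^{2\alpha-2}\mu(Q)^2 .$$

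The quantity $E_1=|\Omega|/b^2$ only counts the missing pixels, whereas $E_2$ also reflects their arrangement. Subdividing squares cannot increase $\sum\mu(Q)^2$, so
$$E_2\le E_2^*\le\begin{cases}CE_2,&\alpha>1,\\ CE_2\log n,&\alpha=1.\end{cases}\tag{1}$$

## 3 The smallest completion error

We begin with methods that preserve the data.

**Theorem 1.** *For every $\Omega\subset\mathcal R$,*
$$\delta_n^{\rm imp}(\Omega)\asymp\min(1,E_1^{1/2}).$$

**Proof:** See Appendices A and B.

The upper bound is attained by conditional simulation from locally fitted covariances. Our main result shows that retouching replaces the sum of the missing fractions by the sum of their squares.

**Theorem 2.** *For every $\Omega\subset\mathcal R$,*
$$c\min(1,E_2^{1/2})\ \le\ \delta_n(\Omega)\ \le\ C\,(E_2^*+E_1/b)^{1/2}.$$

**Proof:** See Appendices A and B.

Both lower bounds are proved using only LS2W fields of the kind described in Section 2.2. The upper bounds do not require knowledge of the wavelet.

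**Corollary 1.** *Let $\Omega=\Omega_n$ and $n\to\infty$.*

1. *If $\alpha>1$, then $\delta_n(\Omega)\to0$ if and only if $E_2\to0$. Moreover $\delta_n(\Omega)\le C\{E_2^{1/2}+n^{-(\alpha-1)/(\alpha+1)}\}$.*
2. *If $\alpha=1$, then $E_2\to0$ is necessary for $\delta_n(\Omega)\to0$, and $E_2^*\to0$ is sufficient. In particular, $E_2\log n\to0$ is sufficient.*

**Proof:** See Appendix C.

We now describe the retouching. Write $\langle A,B\rangle=\operatorname{tr}(A^\top B)$. Given a fitted covariance $\Gamma$ and symmetric matrices $A$ and $B$, define
$$q_A(x)=\tfrac12\langle A,xx^\top-\Gamma\rangle,\qquad v_{A,B}(x)=q_A(x)\,\Gamma Bx-q_B(x)\,\Gamma Ax. \tag{2}$$
When $x\sim N(0,\Xi)$, write $[Z]=x^\top Zx-\operatorname{tr}(Z\Xi)$ for any square matrix $Z$.

**Proposition 1.** *Let $p$ be the density of $N(0,\Xi)$. Let $H$ be symmetric, with $(\Xi-\Gamma-H)A=(\Xi-\Gamma-H)B=0$. Put $N=\Xi^{-1}H$ and $Y=\langle A,H\rangle B-\langle B,H\rangle A$. Then*
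$$2\,\frac{\operatorname{div}(p\,v_{A,B})}{p}=-[\Xi^{-1}\Gamma Y]+[A][NB]-[B][NA]. \tag{3}$$

**Proof:** See Appendix A.1.

If the fit is exact, so that $H=0$, the right side vanishes. Otherwise the leading effect of the flow is to change the covariance at rate $\Gamma Y\Gamma$. This change depends on the unknown error $H$, although the vector field does not.

We choose $A$ so that $\langle A,H\rangle$ measures the local error of the fit, and $B$ so that the first term of $Y$ corrects the imputed pixels. The second term of $Y$ leaves a smaller error among their neighbours. Further fields of the form (2) pass this error to successively larger squares, until it is spread over a whole tile.

## 4 Texture synthesis and additional observations

### 4.1 Synthesis and missing pixels

Established synthesis methods match a collection of statistics (Portilla and Simoncelli, 2000; Zhao and Simoncelli, 2026) or copy from the exemplar (Efros and Leung, 1999). They are assessed mainly by perceptual quality. Galerne and Leclaire (2017) fill holes by conditional simulation from a fitted stationary Gaussian model. A local version of that procedure is the first step of our construction.

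Statistical treatments of missing data usually modify the analysis. Examples are multiple imputation (Rubin, 1987) and, for locally stationary wavelet time series, the lifting-based spectral estimator of Knight, Nunes and Nason (2012). Such methods can estimate a particular quantity when far more data are missing. Definition 2 asks instead for one image that is valid for every analysis.

### 4.2 The information in additional observations

Le Cam (1974), Mammen (1986) and Low and Zhou (2007) bounded the deficiency between independent samples of different sizes. The closest work to ours is that of Axelrod *et al.* (2020, 2024). They showed that in many $d$-parameter models a sample of size $N$ can be enlarged by order $N/\sqrt d$ observations. For a Gaussian mean, the 2020 paper also showed that retaining the original observations is a serious restriction. The contrast between Theorems 1 and 2 is a spatial counterpart of that finding.

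For dependent data, Golubev, Nussbaum and Zhou (2010) and Butucea, Meister and Rohde (2024) proved asymptotic equivalence to white noise models. Their results concern completely observed time series, stationary and locally stationary respectively. We know of no earlier sharp amplification result for a single realization of a non-stationary dependent field.

**Remark 1.** Several ingredients of our proofs are borrowed. Localization by sample splitting is standard in the comparison of experiments; see Nussbaum (1996). Following a path of densities by a flow goes back to Moser (1965). The case $H=0$ of (3) is Green's identity for two Ornstein–Uhlenbeck eigenfunctions with the same eigenvalue. The lower bound in Theorem 2 is a weighted version of the voting argument of Axelrod *et al.* (2024). The new step is the use of (2), over a hierarchy of scales, to transport the unknown error of the fit.

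## 5 The LS2W model and texture synthesis

### 5.1 Enlarging an exemplar

Suppose that we observe the central square of side $n-2k$ and wish to extend it to the whole grid.

**Corollary 2.** *If $\Omega$ is the border of width $k$, where $1\le k\le n/4$, then*
$$\delta_n(\Omega)\asymp\min\big\{1,\ k\,n^{-(2\alpha-1)/(2\alpha+2)}\big\},\qquad \delta_n^{\rm imp}(\Omega)\asymp\min\big\{1,\ k^{1/2}n^{-(\alpha-1)/(2\alpha+2)}\big\}.$$

**Proof:** See Appendix C.

Under the Lipschitz smoothness assumed by ENT, the error of every imputation stays away from zero even when $k=1$. With retouching the minimax error has order $\min(1,kn^{-1/4})$.

### 5.2 Randomly missing observations

**Corollary 3.** *Suppose that pixels are missing with probability $p_n$, independently of each other and of $X$. Then $\delta_n(\Omega)\to0$ in probability if and only if $p_n=o(n^{-1/(\alpha+1)})$. For $\delta_n^{\rm imp}(\Omega)$ the condition is $p_n=o(n^{-2/(\alpha+1)})$.*

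**Proof:** See Appendix C.

In the Lipschitz case, retouching therefore copes with $o(n^{3/2})$ missing pixels, compared with $o(n)$ for imputation. The ordinary non-decimated transform can then be applied to the completed image. ENT's corrected periodogram and texture features, and any test or classifier built from them, have their complete-data distributions up to a vanishing total variation error.

## 6 Conclusions and further work

For the Gaussian fields of Definition 1, imputation is governed by the sum of the local missing fractions. Unrestricted completion is governed by the sum of their squares, up to a logarithmic factor when $\alpha=1$. Simulating the missing pixels from a fitted model can therefore be far from the best way to synthesize texture.

Several questions remain. When $\alpha=1$, $E_2^*$ is a dyadic logarithmic energy of $\Omega$, and we have not shown that it must vanish for strongly clustered sets. We do not know whether the term $E_1/b$ in Theorem 2 can be removed. Our proofs do not cover $\alpha<1$, non-Gaussian fields, or LS2W fields with unknown structure at infinitely many scales. Finally, the constants have not been optimized and the method has not been tested numerically.

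## Appendix A: the upper bounds

We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\|\cdot\|_{\rm op}$ for the operator norm. Further, $\operatorname{sym}Z=(Z+Z^\top)/2$, and $P_S$ is the coordinate projection onto $S$. Submatrices are padded with zeros when necessary.

### A.1 Gaussian calculations

We use three standard facts for $x\sim N(0,\Xi)$; see Janson (1997, Chapters 3 and 5).

* **(G1)** $\mathbb E[Z]^2\le2\|\Xi\|_{\rm op}^2\|Z\|^2$.
* **(G2)** A polynomial $f$ of degree at most two satisfies $\mathbb Ef^4\le81(\mathbb Ef^2)^2$.
* **(G3)** With $\bar Z=\operatorname{sym}Z$,
$$[Z][Z']=\mathcal W(Z\otimes Z')+4[\bar Z\Xi\bar Z']+2\operatorname{tr}(\bar Z\Xi\bar Z'\Xi).$$
Here the fourth-order Wick polynomial $\mathcal W(\mathsf t)$ is linear in the tensor $\mathsf t$, and $\mathbb E\mathcal W(\mathsf t)^2\le24\|\Xi\|_{\rm op}^4\|\mathsf t\|^2$.

**Proof of Proposition 1.** Since $\Xi^{-1}\Gamma B=B-NB$,
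$$p^{-1}\operatorname{div}(p\,q_A\Gamma Bx)=x^\top A\Gamma Bx-2q_Aq_B+q_A\,x^\top NBx .$$
The first two terms are symmetric in $A$ and $B$, so
$$p^{-1}\operatorname{div}(p\,v_{A,B})=q_A\,x^\top NBx-q_B\,x^\top NAx.$$
Substitute $2q_A=[A]+\langle A,H\rangle$ and $x^\top NBx=[NB]+\langle B,H\rangle$, and likewise with $A$ and $B$ exchanged. After multiplying by two, the constants cancel and the terms with one bracket sum to $-[Y-NY]=-[\Xi^{-1}\Gamma Y]$. ∎

**Lemma 1.** *Let $p_t$ be the density of $N(0,\Sigma_t)$, where $\Sigma_t=(1-t)\Sigma_0+t\Sigma_1$ is positive definite for $0\le t\le1$. Let $\Phi_t$ be the flow of a smooth bounded vector field $v_t$. If $X^0\sim p_0$, the total variation distance between the law of $\Phi_1(X^0)$ and $p_1$ is at most*
$$\frac12\int_0^1\!\!\int|\partial_tp_t+\operatorname{div}(p_tv_t)|\,dx\,dt .$$

**Proof.** The pulled-back density $f_t=(p_t\circ\Phi_t)\det\nabla\Phi_t$ satisfies
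$$\partial_tf_t=\big(\{\partial_tp_t+\operatorname{div}(p_tv_t)\}\circ\Phi_t\big)\det\nabla\Phi_t.$$
The required distance is $\frac12\int|f_1-f_0|$. Integrate in $t$ and change variables. ∎

We shall also use
$$2\,\partial_t\log p_t=[\Sigma_t^{-1}(\Sigma_1-\Sigma_0)\Sigma_t^{-1}]. \tag{4}$$

### A.2 Local polynomial fits

Let $\mathcal P$ be the space of symmetric arrays $\pi(r,r')$ that vanish for $|r-r'|>L$ and for which each $r\mapsto\pi(r,r+\tau)$ is a polynomial of degree at most $m$. Its dimension is a constant.

For a dyadic square $Q$ with side $s$ and corner $r_Q$, define a basis $e_{Q,k}$ of $\mathcal P$ as follows. Fix one representative of each pair of lags $\pm\tau$. For a representative $\tau$ and a monomial in $(r-r_Q)/s$, set the entries $(r,r+\tau)$ and $(r+\tau,r)$ equal to that monomial, and all other entries to zero.

A symmetric matrix $Z$ has *size $a$ at $Q$* if it vanishes for $|r-r'|>L$ and
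$$|Z(r,r')|\le a\{1+\operatorname{dist}(r,Q)/s\}^\alpha .$$
Thus $e_{Q,k}$ has size $C$ at $Q$. Sizes at a square and at its parent agree up to a constant factor. Put $\eta_Q=(s/b)^\alpha/b$, and note that $(s/n)^\alpha\le\eta_Q$.

**Lemma 2.** *There are constants $\rho_0\in(0,1)$ and $s_0$ with the following property. If $s\ge s_0$ and $\mu(Q)\le\rho_0s^2$, there are symmetric matrices $A_{Q,k}$, with entries bounded by $Cs^{-2}$ and supported on*
$$\mathcal O_Q=\{(r,r')\in(Q\setminus\Omega)^2:|r-r'|\le L\},$$
*such that the map $F_QZ=\sum_k\langle A_{Q,k},Z\rangle e_{Q,k}$ is the identity on $\mathcal P$. For $\Sigma\in\mathcal C_n$, the matrix $F_Q\Sigma-\Sigma$ on $\mathcal R$ has size $C\eta_Q$ at $Q$.*

**Proof.** By Riemann sum approximation, the Gram matrix of the $e_{Q,k}$ on $Q\times Q$ has smallest eigenvalue at least $cs^2$ for large $s$. Deleting the entries that involve $\Omega$ changes it by at most $C\mu(Q)$ in norm. For small $\rho_0$, the Gram matrix on $\mathcal O_Q$ therefore has an inverse of norm at most $Cs^{-2}$. Take the $A_{Q,k}$ to be the dual basis of the restrictions of the $e_{Q,k}$ to $\mathcal O_Q$.

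Taylor expansion of the $\gamma_\tau$ at $r_Q/n$ gives $\pi\in\mathcal P$ such that $\Sigma-\pi$ has size $C(s/n)^\alpha$ at $Q$. The last claim follows from $F_Q\Sigma-\Sigma=F_Q(\Sigma-\pi)-(\Sigma-\pi)$. ∎

Call $Q$ *sparse* if $\mu(Q)\le\rho_0s^2$. We may assume that every tile is sparse. Otherwise $E_1$ and $E_2^*$ are at least $\rho_0^2$, and both upper bounds are trivial. Choose $n_0$ so that $\sqrt b\ge s_0$, $b\ge8L$ and $n\ge4b$.

### A.3 Stages and pilot estimates

Give the tiles sixteen colours according to their two indices modulo 4, and fill one colour at each stage. A stage maps a vector indexed by some $V\supset\mathcal R\setminus\Omega$ to a vector indexed by a larger set $V'$. Markov kernels do not increase total variation. It therefore suffices to bound the error of one stage whose input is exactly $X_V$. From now on all vectors and matrices are restricted to $V'$.

Call a tile *active* if it has the current colour and meets $\Omega$. For an active tile $T$, let $U$ and $U^+$ consist of the sites of $V'$ within distance $b/2$ and $b/2+L$ of $T$, respectively. Choose a *pilot tile* $T'$ two places to the left or right of $T$. The sets $U^+$ are more than $L$ apart from each other and from all pilot tiles. We usually omit the index $T$ from objects attached to an active tile.

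Let $\Gamma$ be the restriction of $F_{T'}(XX^\top)$ to $U^+\times U^+$, provided that its eigenvalues lie in $[1/(2M),2M]$. Otherwise let $\Gamma$ be the identity on $U^+$. In either case $\Gamma$ is the restriction of an element of $\mathcal P$. Put
$$H=\Sigma_{U^+U^+}-\Gamma,\qquad \varepsilon_T=b^{-1}+\max_{r,r'}|H(r,r')| .$$
Then
$$\varepsilon_T\le C,\qquad \mathbb E\varepsilon_T^4\le Cb^{-4}. \tag{5}$$
Indeed, the raw fit has bias at most $C/b$ on $U^+$ by Lemma 2. Its coefficients have fourth central moments at most $Cb^{-4}$ by (G1) and (G2). The identity is substituted only when the largest entrywise error of the raw fit exceeds a positive constant, so substitution increases that error by at most a constant factor.

Given the pilots, our procedures read and change only the coordinates in $\bigcup_TU^+$. This lets us treat the pilots as deterministic. To see why, let $X_{\rm pil}$ be the observations used by the pilots, and write
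$$X=\mathbb E(X\mid X_{\rm pil})+X'.$$
Then $X'$ is independent of $X_{\rm pil}$, and the conditional mean vanishes on $\bigcup_TU^+$. The procedure therefore commutes with adding the conditional mean. Its error is $\mathbb E\,d(\boldsymbol\Gamma)$, where $d(\boldsymbol\Gamma)$ is its error on $X'$ with the pilots fixed at $\boldsymbol\Gamma$. The same argument with constant pilots shows that $d(\boldsymbol\Gamma)$ is also its error on $X$ with the pilots fixed.

We now fix the pilots, bound $d(\boldsymbol\Gamma)$, and average at the end using (5).

### A.4 Imputation

Put $\Omega_T=\Omega\cap T$ and $O=U\setminus\Omega_T$. Let $K$ be the matrix, with nonzero rows only in $\Omega_T$, defined by
$$(Kx)_{\Omega_T}=x_{\Omega_T}-\Gamma_{\Omega_TO}\Gamma_{OO}^{-1}x_O .$$
Fill $\Omega_T$ with $\Gamma_{\Omega_TO}\Gamma_{OO}^{-1}X_O$ plus an independent $N(0,K\Gamma K^\top)$ vector. Doing this in every active tile gives $X^0\sim N(0,\Sigma_0)$.

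The vector $X^0$ is obtained from $X_V$ and the added noise by a triangular map with bounded norm and bounded inverse. The noise covariances are Schur complements of the matrices $\Gamma_{UU}$. Hence $\Sigma_t=(1-t)\Sigma_0+t\Sigma$ has eigenvalues in $[c,C]$.

Call a matrix *local* if its entries are bounded by $Ce^{-c|r-r'|}$. A product of boundedly many local matrices is local. A symmetric matrix with range $L$ and eigenvalues in $[1/(2M),2M]$ has a local inverse, by the Neumann series (compare Demko, Moss and Smith, 1984). Thus $K$ and $G=\Gamma_{UU}^{-1}$ are local.

For symmetric $Z$, define
$$\mathcal D(Z)=KZ+ZK^\top-KZK^\top=\operatorname{sym}\{KZ(2I-K^\top)\}.$$
Direct calculation gives $\Sigma-\Sigma_0=\sum_TD_T$, where
$$D=\mathcal D(H)+2\operatorname{sym}\{K\Gamma(I-K)^\top\}$$
is supported on $U^+\times U^+$. We claim that
$$D=\mathcal D(H)\ \text{ on }U\times U,\qquad \|D-\mathcal D(H)\|+\|D-\Gamma G\,\mathcal D(H)\,G\Gamma\|\le Ce^{-cb}. \tag{6}$$

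Since $K\Gamma P_O=0$, the matrix $K\Gamma(I-K)^\top$ has zero columns in $U$. This proves the first assertion. Also, $\Gamma G-P_{U^+}$ has zero rows in $U$. Each difference in (6) is therefore a sum of products of local matrices, and each product contains both $P_{\Omega_T}$ and $P_{U^+\setminus U}$ as factors. These two sets are more than $b/2$ apart, which proves the second assertion.

As $\|H\|_{\rm op}\le C\varepsilon_T$ and $\|K\|\le C\mu(T)^{1/2}$, we obtain
$$\|D\|_{\rm op}\le C\varepsilon_T,\qquad \|D\|+\|\mathcal D(H)\|\le C\varepsilon_T\mu(T)^{1/2}. \tag{7}$$

**Proof of the upper bound in Theorem 1.** Output $X^0$. Lemma 1 with $v_t=0$, together with (4), (G1) and (7), bounds the squared error by $C\sum_T\varepsilon_T^2\mu(T)$. By (5), this has mean at most $CE_1$. ∎

### A.5 Construction of the flow

Fix $t\in[0,1]$ and an active tile, and put $H_t=H-(1-t)D$. Then
$$(\Sigma_t-\Gamma-H_t)P_U=0,\qquad\|H_t\|_{\rm op}\le C\varepsilon_T. \tag{8}$$
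For $S\subset\Omega_T$ and symmetric matrices $Z,Z'$ on $U^+$, define
$$\mathcal B_S(Z)=G\operatorname{sym}\{P_SKZ(2I-K^\top)\}G,\qquad g_S(Z,Z')=\langle\mathcal B_S(Z),\,Z'-(1-t)\mathcal D(Z')\rangle .$$
Both are additive in $S$, and neither depends on $\Sigma$. The matrix $\mathcal B_S(Z)$ is supported on $U\times U$. Using (6), we have
$$\mathcal B_{\Omega_T}(H)=G\mathcal D(H)G,\qquad\langle\mathcal B_S(Z),H_t\rangle=g_S(Z,H). \tag{9}$$

**Lemma 3.**

1. *If $S\subset Q$ and $Z,Z'$ have sizes $a,a'$ at $Q$, then $|g_S(Z,Z')|\le Caa'|S|$.*
2. *If the sets $S_i\subset Q_i$ are disjoint and $Z_i$ has size $a_i$ at $Q_i$, then $\|\sum_i\mathcal B_{S_i}(Z_i)\|^2\le C\sum_ia_i^2|S_i|$.*

**Proof.** The number $g_S(Z,Z')$ is the sum over $S$ of the diagonal entries of
$$KZ(2I-K^\top)G\{Z'-(1-t)\mathcal D(Z')\}G.$$
The exponential decay of the local factors absorbs the polynomial growth of $Z$ and $Z'$. Each diagonal entry in $Q$ is therefore at most $Caa'$ in absolute value.

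Similarly, each row of $KZ_i(2I-K^\top)$ indexed by a site of $Q_i$ has norm at most $Ca_i$. Part 2 follows because the $P_{S_i}$ select disjoint rows and $\|G\|_{\rm op}\le C$. ∎

Let $\mathcal Q$ be the tree of dyadic squares $Q\subset T$ of side at least $\sqrt b$ such that $Q$ and all its ancestors in $T$ are sparse. Assign each site of $\Omega_T$ to the smallest square of $\mathcal Q$ containing it, and let $S_Q$ be the set assigned to $Q$. Write $Q'\prec Q$ if $Q'$ is a child of $Q$ in $\mathcal Q$, and abbreviate $g_{\Omega\cap Q}$ to $g_Q$. Then
$$g_{S_Q}=g_Q-\sum_{Q'\prec Q}g_{Q'}. \tag{10}$$

In the rest of this subsection, $Z$ is an arbitrary symmetric matrix on $U$. Define symmetric matrices $B_{Q,k}$ on $U$ by
$$\langle B_{Q,k},Z\rangle=\langle\mathcal B_{S_Q}(e_{Q,k}),Z\rangle+\sum_{Q'\prec Q}g_{Q'}\big(F_{Q'}Z-F_QZ,\ e_{Q,k}\big). \tag{11}$$
The retouching field is
$$v_t=\sum_T\sum_{Q\in\mathcal Q}\sum_kv_{A_{Q,k},B_{Q,k}}, \tag{12}$$
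where each tile uses its own $\Gamma$ in (2). This field does not depend on $\Sigma$.

Put $z_r=\sum_{|r'-r|\le L}|Z(r,r')|$, and let $\bar z_Q$ be the mean of $z$ over $Q$. By Lemma 2, $F_QZ$ has size $C\bar z_Q$ at $Q$. Also
$$\|z\|\le C\|Z\|,\qquad \bar z_Q\le C\|Z\|/s(Q),\qquad \bar z_{Q'}\le4\bar z_Q\quad(Q'\prec Q).$$
Lemmas 2 and 3 now give
$$\|A_{Q,k}\|\le \frac C{s(Q)},\qquad\|B_{Q,k}\|\le C|S_Q|^{1/2}+\frac{C\mu(Q)}{s(Q)}\le C\mu(Q)^{1/2}. \tag{13}$$

Let $E_T^*=\sum_{Q\subset T}\eta_Q^2\mu(Q)^2/s(Q)^2$, where the sum is over all dyadic subsquares of $T$. The sum of $E_T^*$ over all tiles is $E_2^*$.

**Lemma 4.** *The matrix $Y=\sum_{Q,k}\{\langle A_{Q,k},H_t\rangle B_{Q,k}-\langle B_{Q,k},H_t\rangle A_{Q,k}\}$ satisfies*
$$\|Y-G\mathcal D(H)G\|^2\le C\{E_T^*+\mu(T)b^{-3}+\varepsilon_T^2\mu(T)^2b^{-2}\}.$$

**Proof.** Since $H_t=H$ on $O\times O$, we may put $\pi_Q=F_QH_t=F_QH$. The map $F_Q$ reproduces $\Gamma$, so $\pi_Q-H=F_Q\Sigma-\Sigma$ on $U^+$. By Lemma 2 this has size $C\eta_Q$ at $Q$.

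By (9) and (11),
$$\langle Y,Z\rangle=\sum_Q\{\langle\mathcal B_{S_Q}(\pi_Q),Z\rangle-g_{S_Q}(F_QZ,H)\}+\sum_{Q'\prec Q}\{g_{Q'}(F_{Q'}Z-F_QZ,\pi_Q)-g_{Q'}(\pi_{Q'}-\pi_Q,F_QZ)\},$$
where the last sum runs over all parent–child pairs. Summation by parts using (10) gives
$$\sum_Qg_{S_Q}(F_QZ,H)=g_T(F_TZ,H)+\sum_{Q'\prec Q}g_{Q'}(F_{Q'}Z-F_QZ,H).$$
Consequently $\langle Y-G\mathcal D(H)G,Z\rangle=I_1-I_2+I_3$, where
$$I_1=\Big\langle\sum_Q\mathcal B_{S_Q}(\pi_Q-H),Z\Big\rangle,\qquad I_2=g_T(F_TZ,H),$$
$$I_3=\sum_{Q'\prec Q}\{g_{Q'}(F_{Q'}Z-F_QZ,\pi_Q-H)-g_{Q'}(\pi_{Q'}-\pi_Q,F_QZ)\}.$$
Take $\|Z\|=1$.

*The term $I_1$.* Lemma 3 gives $I_1^2\le C\sum_Q\eta_Q^2|S_Q|$. If $s(Q)<2\sqrt b$, then $\eta_Q^2\le4b^{-3}$, because $\alpha\ge1$. If $s(Q)\ge2\sqrt b$ and $S_Q\neq\emptyset$, then some dyadic child of $Q$ is not sparse. In that case $\mu(Q)>\rho_0s(Q)^2/4$, so $|S_Q|\le C\mu(Q)^2/s(Q)^2$. Hence
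$$I_1^2\le C\{\mu(T)b^{-3}+E_T^*\}.$$

*The term $I_2$.* At $T$, the matrices $F_TZ$ and $H$ have sizes $C/b$ and $\varepsilon_T$. Thus $|I_2|\le C\varepsilon_T\mu(T)/b$.

*The term $I_3$.* Lemma 3 gives $|I_3|\le C\sum_Q\eta_Q\mu(Q)\bar z_Q\le C\|\phi\|$, where
$$\phi=\sum_Q\eta_Q\,\mu(Q)\,s(Q)^{-2}\,1_Q.$$
Dyadic squares are nested or disjoint, and $\eta_Q$ decreases geometrically with the side. Therefore
$$\|\phi\|^2\le2\sum_Q\frac{\eta_Q\mu(Q)}{s(Q)^2}\sum_{Q'\subset Q}\eta_{Q'}\mu(Q')\le CE_T^* .$$
Taking the supremum over $Z$ completes the proof. ∎

### A.6 The error of the flow

**Proof of the upper bound in Theorem 2.** Let $p_t$ be the density of $N(0,\Sigma_t)$, and put $N_T=\Sigma_t^{-1}H_t$ for tile $T$. By (8), Proposition 1 applies to each term of (12). Together with (4), it gives
$$2\,\frac{\partial_tp_t+\operatorname{div}(p_tv_t)}{p_t}=\Big[\Sigma_t^{-1}\Big(\sum_TW_T\Big)\Sigma_t^{-1}\Big]+\sum_{s,k}J_{s,k}, \tag{14}$$
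where
$$W_T=D-\Gamma Y\Gamma-\Gamma YH_t,$$
$$J_{s,k}=\sum_T\ \sum_{Q\in\mathcal Q:\,s(Q)=s}\big\{[A_{Q,k}][N_TB_{Q,k}]-[B_{Q,k}][N_TA_{Q,k}]\big\}.$$

*The quadratic term.* By (5)–(8),
$$\|W_T\|\le C\{\|Y-G\mathcal D(H)G\|+\varepsilon_T^2\mu(T)^{1/2}+e^{-cb}\}.$$
The $W_T$ have disjoint supports, and $\mu(T)\ge1$ for active tiles. By (G1) and Lemma 4, the second moment of the first term in (14) is at most
$$C\sum_T\{E_T^*+\mu(T)b^{-3}+\varepsilon_T^2\mu(T)^2b^{-2}+\varepsilon_T^4\mu(T)\}. \tag{15}$$

*The quartic terms.* Fix $s$ and $k$, and write $A,B,N$ for the matrices in a summand of $J_{s,k}$. Apply (G3) and use $\Sigma_tN=H_t$. The constant terms cancel, as do $[AH_tB]$ and $[BH_tA]$. The summand therefore equals
$$\mathcal W(A\otimes NB-B\otimes NA)+2\big[(A\Sigma_tB-B\Sigma_tA)N^\top\big].$$

For distinct squares of side $s$, the matrices $A$ have disjoint rows and columns. The tensors $A\otimes NB$ are thus mutually orthogonal, and so are the tensors $B\otimes NA$. Within a tile, the matrices $A\Sigma_tB$ have disjoint rows, the $B\Sigma_tA$ are their transposes, and $N$ is common to all terms. The matrices inside the last bracket have disjoint rows for distinct tiles.

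Using (G1), (G3), (13) and $\|N_T\|_{\rm op}\le C\varepsilon_T$, we find
$$\mathbb EJ_{s,k}^2\le C\sum_T\varepsilon_T^2\sum_{s(Q)=s}\|A_{Q,k}\|^2\|B_{Q,k}\|^2\le Cs^{-2}\sum_T\varepsilon_T^2\mu(T).$$
The triangle inequality in $L^2$, over $k$ and dyadic $s\ge\sqrt b$, gives
$$\mathbb E\Big(\sum_{s,k}J_{s,k}\Big)^2\le Cb^{-1}\sum_T\varepsilon_T^2\mu(T). \tag{16}$$

*Conclusion.* To apply Lemma 1, multiply $v_t$ by a smooth cut-off that depends only on the coordinates in $\bigcup_TU^+$ and equals one on a large ball. For fixed $n$, the coefficients of $v_t$ are uniformly bounded and the eigenvalues of $\Sigma_t$ lie in $[c,C]$. As the cut-off is dilated, its effect on the integral in Lemma 1 therefore tends to zero, uniformly in $\Sigma$ and the pilots.

Apply the resulting flow to $X^0$. Apart from an arbitrarily small term, the squared error is at most a constant times the sum of (15) and (16). By (5), the mean of this sum over the pilots is at most
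$$C\sum_T\{E_T^*+\mu(T)b^{-3}+\mu(T)^2b^{-4}\}\le C(E_2^*+E_1/b).$$
Jensen's inequality and summation over the sixteen stages complete the proof. ∎

## Appendix B: the lower bounds

### B.1 A family of LS2W fields

Use the tiles of a single colour. For Theorem 1 choose a colour that carries at least one sixteenth of $E_1$, and for Theorem 2 one that carries at least one sixteenth of $E_2$.

For each such tile let $\chi_T:\mathbb R^2\to[0,1]$ be a translated and dilated copy of a fixed smooth function. It should equal one within distance $b/4$ of $T$ and vanish beyond distance $b/2$. Define, on $\mathcal R$,
$$H_T=\frac ab\sum_u\chi_T(u)\,\psi^d_{1,u}(\psi^d_{1,u})^\top,\qquad\Sigma_\theta=I+\sum_T\theta_TH_T,\qquad\theta_T\in\{0,1\}.$$
Here we may use the Haar wavelet, or any Daubechies wavelet whose filter has length at most $L+1$. These are LS2W covariances in which only $S_1^d$ differs from white noise. Since $(n/b)^\alpha\le Cb$, they belong to $\mathcal C_n$ when $a>0$ is a sufficiently small constant.

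The $H_T$ are positive semidefinite and occupy disjoint blocks. The blocks of $X$ are thus independent, and each depends only on its own $\theta_T$. Also $\|H_T\|_{\rm op}\le4a/b\le1$, $\|H_T\|\le Ca$, and $H_T(r,r)=a/b$ for $r\in T$. It follows that
$$\{I-(I+H_T)^{-1}\}(r,r)\ge\frac a{2b}\qquad(r\in T). \tag{17}$$

Let $\ell_T$ and $\ell_T'$ be the log likelihood ratios of $\theta_T=1$ against $\theta_T=0$, based on the observed block and the complete block respectively. Under $\theta_T=0$ they are quadratic polynomials in standard normal variables, with $L^2$ norms at most $Ca$. Fix $a$ so that these norms are at most one. Write $\Lambda(x)=e^x/(1+e^x)$.

### B.2 Proof of the lower bound in Theorem 2

*One tile.* Omit the index $T$ from $\ell$ and $\ell'$. By (17), for each $r\in\Omega\cap T$ the coefficient of $x_r^2$ in $\ell'-\ell$ is at least $a/(4b)$. Hence
$$\mathbb E_0(\ell'-\ell)^2\ge a^2\rho_T/8.$$
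By Chebyshev's inequality, Cauchy–Schwarz and (G2), at least half of this expectation comes from the event $\max(|\ell|,|\ell'|)\le26$.

Under the uniform prior on $\theta_T$, the two posterior probabilities are $y=\Lambda(\ell)$ and $y'=\Lambda(\ell')$. The first is the conditional expectation of the second given the observed data. Therefore
$$\mathbb E\,y(1-y)-\mathbb E\,y'(1-y')=\mathbb E(y'-y)^2\ge c\rho_T .$$
Now
$$y(1-y)=2\int_0^1\min\{\beta y,(1-\beta)(1-y)\}\,d\beta,$$
and $2\,\mathbb E\min\{\beta y,(1-\beta)(1-y)\}$ is the Bayes error under the prior $\mathbb P(\theta_T=1)=\beta$. So there is a prior for which the Bayes success probabilities $u_T$ and $u_T'$, from the observed and complete blocks, satisfy
$$d_T:=u_T'-u_T\ge c\rho_T .$$

*Combining the tiles.* Use these priors independently. We may assume that $d=(d_T)\ne0$, and we put $\lambda=d/\|d\|$. Reward an estimate $\hat\theta$ by
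$$\Lambda\Big(\sum_T\lambda_T\,(1\{\hat\theta_T=\theta_T\}-u_T)\Big)\in[0,1].$$
Let $f(t)$ be the expected reward when the indicators are independent Bernoulli variables with means $u_T+td_T$.

Given the observed data, the $\theta_T$ are independent, and the reward increases in each indicator. The coordinatewise Bayes rule is therefore optimal among all randomized rules, and its expected reward is $f(0)$. With complete data, the coordinatewise Bayes rule earns $f(1)$. Applying this second rule to the output of a completion shows that
$$\delta_n(\Omega)\ge f(1)-f(0).$$

The function $f$ is increasing. For $t\le\min(1,1/\|d\|)$, the sum in the reward with any one term omitted has mean in $[0,1]$ and variance at most $1/4$. Changing the indicator of $T$ from zero to one thus raises the expected reward by at least $c\lambda_T$. On this interval,
$$f'(t)\ge c\sum_Td_T\lambda_T=c\|d\|.$$
Hence $\delta_n(\Omega)\ge c\min(1,\|d\|)\ge c\min(1,E_2^{1/2})$. ∎

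### B.3 Proof of the lower bound in Theorem 1

Devroye, Mehrabian and Reddad (2018, Theorem 1.1) show that for positive definite $\Xi_1,\Xi_2$, the total variation distance between $N(0,\Xi_1)$ and $N(0,\Xi_2)$ is at least
$$\tfrac1{100}\min\{1,\ \|\Xi_2^{1/2}(\Xi_1^{-1}-\Xi_2^{-1})\Xi_2^{1/2}\|\}.$$
Half this bound holds for arbitrary means, as is seen by taking the difference of two independent copies.

Give the $\theta_T$ independent uniform priors. Let $P_\theta$ be the conditional law of $X_\Omega$ given the observed pixels. It is Gaussian with precision $(\Sigma_\theta^{-1})_{\Omega\Omega}$, and its covariance is at least $I$. By (17),
$$d_{\rm TV}(P_\theta,P_{\theta'})\ge c\,\varphi\Big(\sum_T\rho_T1\{\theta_T\ne\theta_T'\}\Big),\qquad\varphi(x)=\min(1,x^{1/2}).$$

An imputation draws the missing pixels from a conditional law $\widehat P$ that depends only on the observed pixels. Its error is at least $\mathbb E\,d_{\rm TV}(P_\theta,\widehat P)$. By the triangle inequality, this is at least $\frac12\mathbb E\,d_{\rm TV}(P_\theta,P_{\theta'})$, where $\theta$ and $\theta'$ are conditionally independent draws from the posterior.

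Since $\mathbb E_0\ell_T^2\le1$,
$$\mathbb P(\theta_T\ne\theta_T')=2\,\mathbb E\,\Lambda(\ell_T)\{1-\Lambda(\ell_T)\}\ge c.$$
Concavity gives $\varphi(tx)\ge t\varphi(x)$ for $0\le t\le1$. The error is therefore at least $c\,\varphi(\sum_T\rho_T)\ge c\,\varphi(E_1)$. ∎

## Appendix C: the corollaries

**Proof of Corollary 1.** There are $(n/b)^2$ tiles, so Cauchy–Schwarz gives
$$E_1/b\le(n/b^2)E_2^{1/2},\qquad n/b^2\asymp n^{-(\alpha-1)/(\alpha+1)}. \tag{18}$$
In particular, $E_1/b\le CE_2^{1/2}$ and $E_1/b\le E_2+n^2/b^4$. Now apply (1) and Theorem 2. ∎

**Proof of Corollary 2.** We have $E_1\asymp kn/b^2$, and Theorem 1 gives the second assertion. The tiles along one edge give $E_2\ge(n/b)\min(1,k/b)^2$.

Since $|\Omega|\le4kn$ and $\mu(Q)\le4k\,s(Q)$, we have $\sum_{s(Q)=s}\mu(Q)^2\le16k^2ns$. Hence $E_2^*+E_1/b\le Ck^2n/b^3$. Theorem 2 now gives $\delta_n(\Omega)\asymp\min(1,kn^{1/2}b^{-3/2})$. ∎

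**Proof of Corollary 3.** The count $|\Omega|$ is binomial, so $E_1\to0$ in probability if and only if $p_nn^2/b^2\to0$. This proves the assertion about imputation.

Since $\mathbb E\mu(Q)^2\le p_ns(Q)^2+p_n^2s(Q)^4$,
$$\mathbb E(E_2^*+E_1/b)\le C\{(p_nn/b)^2+p_nn^2/b^3\}.$$
As $n\le4b^2$, this tends to zero if $p_nn/b\to0$.

Conversely, suppose that $p_nn/b$ stays away from zero along a subsequence. Then $|\Omega|\ge p_nn^2/2$ with probability tending to one. By (18), $E_2\ge\{|\Omega|/(nb)\}^2$, so Theorem 2 keeps $\delta_n(\Omega)$ away from zero on that event. ∎

## References

Axelrod, B., Garg, S., Sharan, V. and Valiant, G. (2020) Sample amplification: increasing dataset size even when learning is impossible, in *Proc. 37th Int. Conf. Machine Learning*.

Axelrod, B., Garg, S., Han, Y., Sharan, V. and Valiant, G. (2024) On the statistical complexity of sample amplification, *Ann. Statist.*, **52**, 2767–2790.

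Butucea, C., Meister, A. and Rohde, A. (2024) Asymptotic equivalence of locally stationary processes and bivariate Gaussian white noise, preprint.

Demko, S., Moss, W. F. and Smith, P. W. (1984) Decay rates for inverses of band matrices, *Math. Comp.*, **43**, 491–499.

Devroye, L., Mehrabian, A. and Reddad, T. (2018) The total variation distance between high-dimensional Gaussians with the same mean, arXiv:1810.08693.

Eckley, I. A., Nason, G. P. and Treloar, R. L. (2010) Locally stationary wavelet fields with application to the modelling and analysis of image texture, *J. R. Statist. Soc.* C, **59**, 595–616.

Efros, A. A. and Leung, T. K. (1999) Texture synthesis by non-parametric sampling, in *Proc. 7th IEEE Int. Conf. Computer Vision*, pp. 1033–1038.

Galerne, B. and Leclaire, A. (2017) Texture inpainting using efficient Gaussian conditional simulation, *SIAM J. Imaging Sci.*, **10**, 1446–1474.

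Golubev, G. K., Nussbaum, M. and Zhou, H. H. (2010) Asymptotic equivalence of spectral density estimation and Gaussian white noise, *Ann. Statist.*, **38**, 181–214.

Janson, S. (1997) *Gaussian Hilbert Spaces*, Cambridge University Press, Cambridge.

Knight, M. I., Nunes, M. A. and Nason, G. P. (2012) Spectral estimation for locally stationary time series with missing observations, *Statist. Comput.*, **22**, 877–895.

Le Cam, L. (1974) On the information contained in additional observations, *Ann. Statist.*, **2**, 630–649.

Low, M. G. and Zhou, H. H. (2007) A complement to Le Cam's theorem, *Ann. Statist.*, **35**, 1146–1165.

Mammen, E. (1986) The statistical information contained in additional observations, *Ann. Statist.*, **14**, 665–678.

Moser, J. (1965) On the volume elements on a manifold, *Trans. Amer. Math. Soc.*, **120**, 286–294.

Nason, G. P., von Sachs, R. and Kroisandt, G. (2000) Wavelet processes and adaptive estimation of the evolutionary wavelet spectrum, *J. R. Statist. Soc.* B, **62**, 271–292.

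Nussbaum, M. (1996) Asymptotic equivalence of density estimation and Gaussian white noise, *Ann. Statist.*, **24**, 2399–2430.

Portilla, J. and Simoncelli, E. P. (2000) A parametric texture model based on joint statistics of complex wavelet coefficients, *Int. J. Comp. Vis.*, **40**, 49–70.

Rubin, D. B. (1987) *Multiple Imputation for Nonresponse in Surveys*, Wiley, New York.

Zhao, X. and Simoncelli, E. P. (2026) Learning a maximum entropy model for visual textures using diffusion, arXiv:2606.17342.
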